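# A short proof of self-normalized moderate deviations for corrected stochastic gradient Langevin averages

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Sun's relative Gaussian tail approximation for bias-corrected averages of stochastic gradient Langevin dynamics, normalized by a standard error computed from gradient samples. For step size $\eta$ and observation time $T$, the approximation holds on $[0,r]$ when

$$r^4/T\to0,\qquad r\eta^2\sqrt T\to0 .$$

This removes a logarithm from the original hypotheses. The gradient noise may have any centered, state-independent sub-Gaussian law.

A tangent line reduces the self-normalized event to a tail event for one Lipschitz additive functional. For the transition kernel $P$, the map $u\mapsto\log Pe^u$ contracts small Lipschitz constants even when $u$ is complex. The moment generating function of the functional therefore has no zeros in a disc independent of $\eta$ and $T$, and Cramér's method applies as it does to independent summands. The bias and variance estimates come from ordinary Monte Carlo averages on a grid, at polynomial cost.

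**Keywords.** Stochastic gradient Langevin dynamics, Cramér-type moderate deviations, self-normalization, zero-free region, Poisson equation.

**Contents.** 1 Introduction · 2 Model and main results · 3 Lipschitz summands and one-step expansions · 4 Complex contraction and moments of tilted chains · 5 A Gaussian tail comparison · 6 The corrected trajectory statistic · 7 Computing the bias correction and the energy · 8 Comparison and scope · A Poisson estimates and nondegeneracy

## 1 Introduction

A self-normalized event $\{N>x\sqrt V\}$ has a curved boundary. Suppose that $V$ is a time integral over a period $T$. At the probability scale of $\overline\Phi(r)=1-\Phi(r)$, its relative fluctuation is $O(r/\sqrt T)$. Replacing $\sqrt V$ by its tangent at $\mathbb EV$ then moves a threshold $x\le r$ by $O(r^3/T)$. When $r^4/T\to0$, this shift is $o(1/r)$ and does not affect the Gaussian tail. What remains is a linear combination of $N$ and $V$.

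Lu, Tan and Xu [LTX22] and Fan, Hu and Xu [FHX24] obtained Cramér-type moderate deviations for Euler–Maruyama averages. Dai, Fan and Lu [DFL26] treated stochastic gradient Langevin dynamics (SGLD), and Chen, Jiang, Lu and Wang [CJLW26] treated stochastic gradient descent. These arguments pass through a martingale limit theorem. If the predictable variation fluctuates on the relative scale $T^{-1/2}$, the general martingale theorem of Fan and Shao [FS22, Theorem 2.1] reaches $r=o(T^{1/6})$.

The closest work is that of Sun [Sun26], whose Theorem 2.3 is the subject of this paper. Sun corrects both the average and its variance to first order in $\eta$, computes the corrections from gradient samples, and reaches $r=o((T/\log T)^{1/4})$. The statistic and its two correction terms are Sun's. So is the use of the exponential tilt by the full Poisson increment. Proposition 3.2 below is a weaker form of Sun's one-step expansions, proved here with one derivative fewer.

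Our Theorem 2.3 reaches the same conclusion without a martingale limit theorem. The main step is the complex contraction in Lemma 4.1(b). Its real counterpart is the recursion behind the concentration inequalities of [DGW04, JO10]. Analytic control of moment generating functions of Markov chains is traditionally obtained by spectral perturbation [HH01], and deducing the absence of zeros from a contracting recursion is familiar for spin systems [SS19]. The other devices are classical. The tangent line is used for independent self-normalized sums in [JSW03]. The passage from an analytic logarithm to tail asymptotics goes back to Cramér and Statulevičius; see [Hwa96, DJS22], and [Jir26] for recent results under weak dependence. The remainders are handled by the Gibbs–Bogoliubov form of Jensen's inequality.

For the computation we simulate the Poisson solution with a finer chain and take finite differences. Monte Carlo evaluation was proposed in [DFL26]. It was carried out in [Sun26, Section 10] for Gaussian noise and an evaluable drift. Our finer chain needs only gradient samples, and its bias is read off from the Poisson equation, as in [MST10].

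Sections 3–6 prove the tail estimate, and Section 7 gives the algorithm. Appendix A contains two facts about the Poisson solution. Beyond textbook analysis and Itô calculus, the only result we quote is Esseen's smoothing inequality.

## 2 Model and main results

Let $\delta>0$ and $x_0\in\mathbb R^d$ be fixed. The chain starts at $X_0=x_0$ and follows

$$X_{k+1}=X_k+\eta b(X_k)+W_{k+1},\qquad W_k=\eta Z_k+\sqrt{\eta\delta}\,\xi_k,\qquad T=m\eta. \tag{1}$$

Here the $\xi_k$ are standard Gaussian vectors, the $Z_k$ are copies of a vector $Z$ with covariance $\Sigma$, and all of them are independent.

**Assumption 2.1 (Strongly dissipative model).** The drift $b$ and the nonconstant real observable $h$ are $C^5$. Upper bounds are known for $|b(0)|$ and for the derivatives of $b$ and $h$ of orders one to five. For known $\kappa,K_0>0$,

$$(b(x)-b(y))\cdot(x-y)\le-\kappa|x-y|^2,\qquad \mathbb EZ=0,\qquad \mathbb Ee^{|Z|^2/K_0}\le2 .$$

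This contains [Sun26, Assumption 2.2]. There $b\in C^6$ and $Z=B+\tau G$, with $|B|\le M$ and $G$ standard Gaussian, so one can take $K_0=1+8(M^2+d\tau^2)$.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and let $P$ be the kernel of (1). Throughout, $\eta\le\eta_0=\min(1,\kappa/B_1^2)$, where $B_1$ is the known bound on $\|Db\|_\infty$. Positive constants $C,c$ never depend on $\eta,m,r$. In Sections 3, 4, 7 and Lemma A.1 they arise by explicit operations from $d,\delta$ and the known bounds, so an algorithm may use them. In Section 6 and Lemma A.2 they may also depend on $x_0$ and on $h$ itself.

The triangle inequality for the sub-Gaussian norm gives the first bound below, and the second follows from it:

$$\mathbb Ee^{|W_1|^2/(C\eta)}\le2,\qquad \mathbb E[\omega^je^{\omega}]\le C_j\eta^{j/2},\qquad\text{where }\omega=|W_1|+\mathbb E|W_1|. \tag{2}$$

For the chain started at $x$ and any Lipschitz $u$, we have $|u(X_1)-Pu(x)|\le\operatorname{Lip}(u)\,\omega$.

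Let $\mathcal P_t$ be the diffusion semigroup with generator $\mathcal L=b\cdot\nabla+\frac12(\delta I+\eta\Sigma):D^2$. The target $\theta=\theta_\eta$ is the mean of $h$ under its invariant law. By Lemma A.1, the function $f=-\int_0^\infty\{\mathcal P_th-\mathcal P_th(0)\}\,dt$ is $C^5$ and satisfies

$$\mathcal Lf=h-\theta,\qquad \|D^jf\|_\infty\le C\quad(1\le j\le5). \tag{3}$$

Put $g=\nabla f$, $H=D^2f$ and $\ell=Hb+\frac\delta2\nabla\Delta f$. Sun's bias correction and variance density, or energy, are

$$\begin{aligned}
a&=\tfrac12H[b,b]+\tfrac\delta2\,b\cdot\nabla\Delta f+\tfrac{\delta^2}8\Delta^2f,\\
e^+&=\delta|g+\eta\ell|^2+\eta\,g^\top\Sigma g+\tfrac{\eta\delta^2}2\|H\|_{\rm HS}^2 .
\end{aligned} \tag{4}$$

### 2.1 Sampling access and the statistic

The access model is that of [Sun26]. A query at $x$ returns $O(x)=b(x)+Z$ with a fresh copy of $Z$. An algorithm may also draw Gaussian vectors, evaluate $h$ to a requested accuracy, and do exact real arithmetic. Each of these counts as one operation.

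**Definition 2.2 (Accurate procedure).** A procedure takes a finite array $(x_k)_{k<m}$ and returns numbers $\widehat a_k$, a number $\widehat E_m>0$, and a flag that accepts or rejects. Put $E_m^+=m^{-1}\sum_{k<m}e^+(x_k)$. The procedure is *$(\beta,e_a,p)$-accurate* if, for every array with $E_m^+\ge2\beta$, with conditional probability at least $1-p$ it accepts and

$$\max_{k<m}|\widehat a_k-a(x_k)|\le e_a,\qquad |\widehat E_m/E_m^+-1|\le\beta. \tag{5}$$

**Theorem 2.3 (Moderate deviations with computed corrections).** *Let Assumption 2.1 hold, and let $0<\beta<1/2$ and $e_a,p\in(0,1)$.*

*(i) The procedure of Section 7 is $(\beta,e_a,p)$-accurate. It is given no value of $f$, $\theta$, a covariance factor or an invariant variance. The input fixes the finite length of each of its loops. With $R=\max(1,\max_{k<m}|x_k|)$, the number of oracle calls is at most a fixed polynomial in*

$$1+R,\quad\beta^{-1},\quad e_a^{-1},\quad1+\log(1/p),$$

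*uniformly in $\eta$ and $m$. The total number of operations is at most $m$ times such a polynomial.*

*(ii) Apply any $(\beta,e_a,p)$-accurate procedure to $(X_k)_{k<m}$. Let $\widehat h_m$ be within $\eta e_a$ of $m^{-1}\sum_{k<m}h(X_k)$, and set*

$$\widehat H_m=\widehat h_m+\frac\eta m\sum_{k<m}\widehat a_k,\qquad \widehat W=\frac{\sqrt T(\widehat H_m-\theta)}{\sqrt{\widehat E_m}}.$$

*Suppose that $\eta\to0$, $r\to\infty$, and*

$$r^4/T\to0,\qquad r\eta^2\sqrt T\to0, \tag{6}$$

$$r^2\beta\to0,\qquad r\eta\sqrt T\,e_a\to0,\qquad p/\overline\Phi(r)\to0. \tag{7}$$

*Then the flag rejects with probability $o(\overline\Phi(r))$, and for each sign*

$$\sup_{0\le x\le r}\left|\frac{\mathbb P(\pm\widehat W>x)}{\overline\Phi(x)}-1\right|\longrightarrow0 .$$

*The limit also holds with $\ge$ in place of $>$.*

Taking $p=p_E+p_a$ gives [Sun26, Theorem 2.3], with the algorithm of Section 7 in place of the search constructed in Sun's proof. Indeed, Sun's conditions (8) imply (6), Sun's conditions (10) are (7), and $\log(1/p)\le\log(1/(p_Ep_a))$. Both algorithms estimate the same quantities to the same tolerances. Definition 2.2 is the guarantee established for Sun's algorithms in [Sun26, Section 9], so part (ii) covers their output too. We do not use or reprove the correctness of that search.

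**Corollary 2.4 (Admissible radii).** *As $\eta\to0$, a sequence $r\to\infty$ admits observation times satisfying (6) exactly when $r=o(\eta^{-2/3})$.*

*Proof.* Necessity follows from $r^6\eta^4=(r^4/T)(r\eta^2\sqrt T)^2$. For sufficiency take $T\asymp\eta^{-8/3}$. □

## 3 Lipschitz summands and one-step expansions

In this section $\mathcal O(\varepsilon)$ denotes a function of the state $x$ bounded in absolute value by $C\varepsilon\langle x\rangle^C$. The power of $\langle x\rangle$ will not matter.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one for $|x|\le1$ and zero for $|x|\ge2$. Define

$$\varphi(x)=h(x)-\theta+\eta\chi(\eta x)a(x),\qquad w=\tfrac12\Sigma:D^2f .$$

**Lemma 3.1 (Uniform Lipschitz bounds).** *The functions $\varphi$ and $e^+$ are $C^1$, and*

$$0\le e^+\le C,\qquad \operatorname{Lip}(e^+)+\operatorname{Lip}(\varphi)\le C,\qquad \varphi=h-\theta+\eta a+\mathcal O(\eta^2).$$

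*Proof.* The gradient of the Poisson equation reads

$$\ell=\nabla h-(Db)^\top g-\eta\nabla w .$$

Hence $\ell$ and $D\ell$ are bounded, which proves the claims about $e^+$. Next,

$$a=\tfrac12b\cdot(\ell+\tfrac\delta2\nabla\Delta f)+\tfrac{\delta^2}8\Delta^2f,$$

so $|a|+|\nabla a|\le C\langle x\rangle$. This is at most $C/\eta$ on the support of $\chi(\eta\,\cdot)$, which bounds $\operatorname{Lip}(\varphi)$. The last claim follows from $1-\chi(\eta x)\le\eta|x|$. □

**Proposition 3.2 (One-step expansions).** *For $0\le\lambda\le1$,*

$$Pf-f=\eta\varphi+\mathcal O(\eta^3),\qquad \operatorname{Var}_xf(X_1)=\eta e^++\mathcal O(\eta^{5/2}), \tag{8}$$

$$\log Pe^{-\lambda f}=-\lambda f-\eta\left(\lambda\varphi-\tfrac{\lambda^2}2e^+\right)+\varepsilon_\lambda,\qquad \varepsilon_\lambda=\mathcal O(\lambda\eta^3+\lambda^3\eta^2). \tag{9}$$

*Proof. The mean.* Fix $x$. Let $\Xi_t=x+tb(x)+\sqrt\delta\,\mathsf B_t$, where $\mathsf B$ is a Brownian motion. Its generator is $\mathcal G=b(x)\cdot\nabla+\frac\delta2\Delta$, and $\mathcal G^2f(x)=2a(x)$. By (3),

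$$\mathcal Gf=\psi-\eta w,\qquad \psi(y)=h(y)-\theta+(b(x)-b(y))\cdot g(y).$$

The function $\psi$ is $C^4$, and its derivatives of orders one to four are bounded by $C(1+|y-x|)$. Dynkin's formula, applied twice to $\psi$ and once to $w$, gives for $t\le1$

$$\mathbb E\psi(\Xi_t)=\psi(x)+t\,\mathcal G\psi(x)+\mathcal O(t^2),\qquad \mathbb Ew(\Xi_t)=w(x)+\mathcal O(t).$$

Now $X_1$ has the law of $\Xi_\eta+\eta Z$. Expanding in $\eta Z$ gives $Pf(x)=\mathbb E(f+\eta^2w)(\Xi_\eta)+\mathcal O(\eta^3)$. Therefore

$$\begin{aligned}
Pf(x)-f(x)&=\int_0^\eta\mathbb E(\psi-\eta w)(\Xi_t)\,dt+\eta^2\,\mathbb Ew(\Xi_\eta)+\mathcal O(\eta^3)\\
&=\eta\psi(x)+\tfrac{\eta^2}2\mathcal G\psi(x)+\mathcal O(\eta^3).
\end{aligned}$$

Since $\psi(x)=h(x)-\theta$ and $\mathcal G\psi(x)=2a(x)+\mathcal O(\eta)$, Lemma 3.1 gives the first formula in (8).

*The variance.* By Taylor's formula,

$$f(X_1)-f(x)=\eta^{1/2}U_1+\eta U_2+\eta^{3/2}U_3$$

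up to a remainder whose $L^3$ norm is $\mathcal O(\eta^2)$. With all coefficients evaluated at $x$,

$$U_1=\sqrt\delta\,g\cdot\xi,\qquad U_2=g\cdot(b+Z)+\tfrac\delta2H[\xi,\xi],\qquad U_3=\sqrt\delta\,H[b+Z,\xi]+\tfrac{\delta^{3/2}}6D^3f[\xi,\xi,\xi].$$

Gaussian moments give $\operatorname{Cov}(U_1,U_2)=0$ and

$$\operatorname{Var}U_1=\delta|g|^2,\qquad \operatorname{Var}U_2=g^\top\Sigma g+\tfrac{\delta^2}2\|H\|_{\rm HS}^2,\qquad \operatorname{Cov}(U_1,U_3)=\delta\,g\cdot\ell .$$

All other contributions to the variance are $\mathcal O(\eta^{5/2})$. Comparison with (4) proves the second formula in (8).

*The exponential.* Put $\zeta=f(X_1)-Pf(x)$. The same expansion gives $\mathbb E\zeta^3=\eta^{3/2}\mathbb EU_1^3+\mathcal O(\eta^2)=\mathcal O(\eta^2)$. Since $|\zeta|\le C\omega$, the bounds (2) yield

$$\log\mathbb Ee^{-\lambda\zeta}=\tfrac{\lambda^2}2\mathbb E\zeta^2-\tfrac{\lambda^3}6\mathbb E\zeta^3+\mathcal O(\lambda^4\eta^2).$$

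Insert (8) and use $2\lambda^2\eta^{5/2}\le\lambda\eta^3+\lambda^3\eta^2$ to obtain (9). □

## 4 Complex contraction and moments of tilted chains

Put $\Psi(x)=x+\eta b(x)$. For $\eta\le\eta_0$, dissipativity gives

$$\operatorname{Lip}(\Psi)\le(1-2\kappa\eta+B_1^2\eta^2)^{1/2}\le1-\kappa\eta/2. \tag{10}$$

About the noise, this section uses only that the $W_k$ are independent, identically distributed, centered, and satisfy (2). It will therefore also apply to the auxiliary chain of Section 7. Write $q=1-\kappa\eta/4$ and $\mathcal Tu=\log Pe^u$.

### 4.1 A zero-free disc

**Lemma 4.1 (One-step contraction).** *Let $u:\mathbb R^d\to\mathbb C$ be $C^1$, with $L=\operatorname{Lip}(u)<\infty$.*

*(a) If $u$ is real, then $0\le\mathcal Tu-Pu\le C\eta L^2$.*

*(b) There is a constant $L_0\in(0,1]$ such that, if $L\le L_0$, then $Pe^u$ has a $C^1$ logarithm $\mathcal Tu$, real for real $u$, with*

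$$|\mathcal Tu-Pu|\le C\eta L^2,\qquad \operatorname{Lip}(\mathcal Tu)\le qL .$$

*Proof.* Put $\zeta=u(\Psi(x)+W_1)-Pu(x)$. Then $\mathbb E\zeta=0$ and $|\zeta|\le L\omega$.

(a) By (2), $\mathbb E|W_1-W_2|^{2j}\le j!\,(C\eta)^j$. Jensen's inequality, symmetrization and $(2j)!\ge(j!)^2$ give

$$1\le\mathbb Ee^\zeta\le\mathbb E\cosh(L|W_1-W_2|)\le e^{C\eta L^2}.$$

(b) Apply $|e^z-1-z|\le|z|^2e^{|z|}$ to $\zeta$ and to $\operatorname{Re}\zeta$. For $L\le1$, (2) gives

$$|\mathbb Ee^\zeta-1|\le C\eta L^2,\qquad \mathbb E|e^\zeta|\le1+C\eta L^2 .$$

Choose $L_0$ so small that $|\mathbb Ee^\zeta-1|\le1/2$ and $\mathbb E|e^\zeta|\le(1+\kappa\eta/4)|\mathbb Ee^\zeta|$. Define $\mathcal Tu=Pu+\operatorname{Log}\mathbb Ee^\zeta$ with the principal branch. The first estimate follows. For a unit vector $v$, differentiation of $Pe^u$ gives

$$|\partial_v\mathcal Tu(x)|=\frac{\big|\mathbb E\big[e^\zeta\,Du(\Psi(x)+W_1)[D\Psi(x)v]\big]\big|}{|\mathbb Ee^\zeta|}\le(1+\kappa\eta/4)(1-\kappa\eta/2)L\le qL.\qquad\square$$

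The centering of $\zeta$ is what makes this work. Cancellation in the complex average costs only $O(\eta L^2)$, which the contraction (10) absorbs.

**Proposition 4.2 (Analytic logarithm).** *Let $\phi$ be real and $C^1$, with $\operatorname{Lip}(\phi)\le L$, and put $A=\eta\sum_{k<m}\phi(X_k)$. On the disc $|z|<\kappa L_0/(4L)$, the function $\mathbb Ee^{zA}$ has a holomorphic logarithm $K$, and*

$$|K(z)-z\,\mathbb EA|\le CTL^2|z|^2. \tag{11}$$

*In particular, $\operatorname{Var}A\le CTL^2$.*

*Proof.* Define backwards in $k$

$$u_m=0,\qquad u_k=\eta z\phi+\mathcal Tu_{k+1}. \tag{12}$$

Lemma 4.1(b) gives $\operatorname{Lip}(u_k)\le\eta L|z|+q\operatorname{Lip}(u_{k+1})$. By induction, $\operatorname{Lip}(u_k)\le4L|z|/\kappa\le L_0$, so the recursion is well defined. Its steps are locally dominated integrals and principal logarithms of numbers within $1/2$ of one. Thus $K(z)=u_0(x_0)$ is holomorphic.

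Since $e^{u_k}=e^{\eta z\phi}Pe^{u_{k+1}}$, the Markov property gives $e^{K(z)}=\mathbb Ee^{zA}$. Finally,

$$|u_k-\eta z\phi-Pu_{k+1}|\le C\eta L^2|z|^2 .$$

Evaluate at $X_k$, take expectations and sum over $k$ to obtain (11). □

### 4.2 Moments under a tilt

Given real $1$-Lipschitz $C^1$ functions $u_1,\dots,u_m$, put

$$D=\sum_{k<m}\{u_{k+1}(X_{k+1})-\mathcal Tu_{k+1}(X_k)\}. \tag{13}$$

Then $e^D$ is a probability density. Under it, $X$ is a Markov chain with kernels $e^{u_{k+1}(y)-\mathcal Tu_{k+1}(x)}P(x,dy)$. Write $\mathbb E^D$ for the corresponding expectation. The choice $u_k=0$ gives the original law.

**Lemma 4.3 (Sub-Gaussian marginals).** *For every such $D$, all $k\le m$ and all $t\ge0$,*

$$\log\mathbb E^De^{t\langle X_k\rangle}\le t\langle x_0\rangle+C(1+t)^2 .$$

*Consequently $\mathbb E^D\langle X_k\rangle^j\le C_j\langle x_0\rangle^j$ for every $j\ge1$.*

*Proof.* By (10), $|\Psi(x)|\le(1-\kappa\eta/2)|x|+C\eta$. Convexity of the square and centering of the noise give $\mathbb E_x\langle X_1\rangle^2\le(1-\kappa\eta/2)\langle x\rangle^2+C\eta$. Hence

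$$\mathbb E_x\langle X_1\rangle\le\frac{\langle x\rangle^2+\mathbb E_x\langle X_1\rangle^2}{2\langle x\rangle}\le q\langle x\rangle+C\eta .$$

The two sides of Lemma 4.1(a) now imply

$$\log\mathbb E^D[e^{t\langle X_{k+1}\rangle}\mid X_k=x]=\mathcal T(u_{k+1}+t\langle\cdot\rangle)(x)-\mathcal Tu_{k+1}(x)\le qt\langle x\rangle+C\eta(1+t)^2 .$$

By Jensen's inequality, $M_k=\log\mathbb E^De^{t\langle X_k\rangle}$ satisfies $M_{k+1}\le qM_k+C\eta(1+t)^2$. Iteration proves the first claim, and $t=1$ gives the second. □

## 5 A Gaussian tail comparison

We use Esseen's inequality [Fel71, Section XVI.3, Lemma 2] in the following form. Suppose that two laws on $\mathbb R$ have the same finite mean and characteristic functions $\gamma_1,\gamma_2$, and that the second has a density bounded by $M$. Then, for every $A>0$, their distribution functions differ by at most

$$\frac1\pi\int_{-A}^A\frac{|\gamma_1(t)-\gamma_2(t)|}{|t|}\,dt+\frac{24M}{\pi A}.$$

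In this section and the next, $x$ is a threshold, and all limits are uniform over $0\le x\le r$.

**Lemma 5.1 (Cramér's method).** *Let $r\to\infty$ and $r^4/T\to0$. For $0\le x\le r$, let $Y_x$ be a real random variable. Suppose that $\mathbb Ee^{zY_x}$ has a holomorphic logarithm $K_x$ on $|z|<c\sqrt T$, with $|K_x(z)-z\mathbb EY_x|\le C|z|^2$. Suppose also that*

$$\mathbb EY_x=-x+o(1),\qquad \operatorname{Var}Y_x=1+o(1/r),\qquad K_x(x)=-x^2/2+o(1). \tag{14}$$

*Then $\mathbb P(Y_x>y)=(1+o(1))\overline\Phi(x)$ for every real sequence $y=o(1/r)$.*

*Proof.* Cauchy's estimate gives $|K_x'''|\le C/\sqrt T$ on the disc of half the radius. Taylor's formula at zero and (14) give

$$\mu:=K_x'(x)=\mathbb EY_x+x\operatorname{Var}Y_x+O(r^2/\sqrt T)=o(1),\qquad v:=K_x''(x)=1+o(1).$$

Let $\mathbb Q$ have density $e^{xY_x-K_x(x)}$. Under $\mathbb Q$, the variable $Y_x$ has mean $\mu$ and characteristic function $\exp\{K_x(x+it)-K_x(x)\}$. For $|t|\le c'\sqrt T$ with $c'$ small, the exponent differs from $i\mu t-vt^2/2$ by at most $C|t|^3/\sqrt T\le t^2/8$. Eventually $v\ge3/4$, so in this range

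$$|\mathbb E^{\mathbb Q}e^{itY_x}-e^{i\mu t-vt^2/2}|\le C|t|^3e^{-t^2/4}/\sqrt T .$$

By Esseen's inequality, the distribution function of $Y_x$ under $\mathbb Q$ is within $C/\sqrt T$ of that of $N(\mu,v)$.

Let $n_0$ and $n_1$ be the densities of $N(0,1)$ and $N(\mu-y,v)$. The function $s\mapsto e^{-xs}\mathbf 1_{\{s>0\}}$ has total variation at most two. Integration by parts therefore gives

$$\begin{aligned}
\mathbb P(Y_x>y)&=e^{K_x(x)-xy}\,\mathbb E^{\mathbb Q}\big[e^{-x(Y_x-y)}\mathbf 1_{\{Y_x>y\}}\big]\\
&=e^{-x^2/2+o(1)}\Big\{\int_0^\infty e^{-xs}n_1(s)\,ds+O(T^{-1/2})\Big\}.
\end{aligned}$$

The difference $n_1-n_0$ tends to zero both in $L^1$ and uniformly. Replacing $n_1$ by $n_0$ thus changes the integral by $o(1/(1+x))$. Also $T^{-1/2}=o(1/(1+x))$. Both errors are negligible, because

$$\int_0^\infty e^{-xs}n_0(s)\,ds=e^{x^2/2}\,\overline\Phi(x)\ge\frac c{1+x}.\qquad\square$$

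## 6 The corrected trajectory statistic

Assume the hypotheses of Theorem 2.3(ii). From (6),

$$(r\eta)^2=(r\eta^2\sqrt T)\frac r{\sqrt T}\to0,\qquad \frac{\eta r^3}{\sqrt T}=(r\eta)\frac{r^2}{\sqrt T}\to0,\qquad m\le\eta^{-5}\ \text{eventually}. \tag{15}$$

Define

$$N=\eta\sum_{k<m}\varphi(X_k),\qquad V=\eta\sum_{k<m}e^+(X_k)=TE_m^+,\qquad \sigma^2=\mathbb EV .$$

Lemmas 3.1 and A.2 give $cT\le\sigma^2\le CT$. Replacing $\sqrt V$ by its tangent at $\sigma^2$ turns $(N-x\sqrt V)/\sigma$ into

$$Y_x=\frac N\sigma-\frac x2\Big(\frac V{\sigma^2}+1\Big).$$

**Proposition 6.1 (Tail of the tangent functional).** *If $y=o(1/r)$, then $\mathbb P(Y_x>y)=(1+o(1))\overline\Phi(x)$ uniformly for $0\le x\le r$.*

*Proof.* Put $\lambda=x/\sigma\le Cr/\sqrt T$, which tends to zero, and let $\phi=\varphi-\lambda e^+/2$. Then $\operatorname{Lip}(\phi)\le C$ and

$$Y_x=\sigma^{-1}\eta\sum_{k<m}\phi(X_k)-x/2 .$$

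Proposition 4.2 supplies the holomorphic logarithm required in Lemma 5.1. It remains to check (14).

*Mean and variance.* Let $S=\sum_{k<m}\{Pf(X_k)-f(X_{k+1})\}$, a sum of martingale differences. By (8) and Lemma 4.3,

$$\mathbb ES^2=\sigma^2+O(\eta^{3/2}T),\qquad \|N-S-f(X_m)+f(x_0)\|_2\le C\eta^2T .$$

We also have $\|f(X_m)-f(x_0)\|_2\le C$, and $\operatorname{Var}V\le CT$ by Proposition 4.2. Therefore

$$\|Y_x+x-S/\sigma\|_2\le C(\eta^2\sqrt T+r/\sqrt T)=o(1/r).$$

The variable $S/\sigma$ is centered and has variance $1+O(\eta^{3/2})=1+o(1/r)$. This proves the first two conditions in (14).

*The value at $z=x$.* We have $K_x(x)=\Lambda-x^2/2$, where $\Lambda=\log\mathbb Ee^{\lambda N-\lambda^2V/2}$. We compare two densities of the form (13).

First take the functions $u_k$ from (12) with $z=\lambda$. They are real and $1$-Lipschitz, and (13) telescopes to

$$D=\lambda N-\lambda^2V/2-\Lambda .$$

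Next take $u_k=-\lambda f$ for every $k$, which is eventually $1$-Lipschitz. By (9), the sum (13) is now

$$D'=\lambda N-\lambda^2V/2-\rho,\qquad \rho=\lambda\{f(X_m)-f(x_0)\}+\sum_{k<m}\varepsilon_\lambda(X_k).$$

Since $\mathbb E^De^{D'-D}=\mathbb E^{D'}e^{D-D'}=1$, Jensen's inequality gives

$$\mathbb E^{D'}\rho\le\Lambda\le\mathbb E^D\rho .$$

Lemma 4.3 applies to both expectations. Hence, by (6) and (15),

$$|\Lambda|\le C\{\lambda+m(\lambda\eta^3+\lambda^3\eta^2)\}\le C\Big\{\frac r{\sqrt T}+r\eta^2\sqrt T+\frac{\eta r^3}{\sqrt T}\Big\}\to0 .$$

Lemma 5.1 completes the proof. □

*Proof of Theorem 2.3(ii).* Apply Markov's inequality with (11) at $z=\pm r/\sqrt T$. For a large constant $C_1$ this gives

$$\mathbb P(|V-\sigma^2|>C_1r\sqrt T)\le2e^{-r^2}.$$

Lemma 4.3 with $t=c/\eta$, followed by (15), gives eventually

$$\mathbb P\Big(\max_{k<m}|X_k|>1/\eta\Big)\le Cme^{-c/\eta^2}\le e^{-r^2}.$$

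Outside these two events, the cutoff in $\varphi$ equals one along the path, and eventually $E_m^+\ge c\ge2\beta$. Let $\Omega_0$ be the event that neither occurs, the flag accepts, and (5) holds. Then

$$\mathbb P(\Omega_0^c)\le p+3e^{-r^2}=o(\overline\Phi(r)),$$

which proves the claim about the flag.

On $\Omega_0$ we have

$$|T(\widehat H_m-\theta)-N|\le2\eta Te_a,\qquad \big|(T\widehat E_m)^{1/2}-\sqrt V\big|\le\beta\sqrt V\le C\beta\sigma,$$

$$0\le\frac12\Big(\frac V{\sigma^2}+1\Big)-\frac{\sqrt V}\sigma=\frac12\Big(\frac{\sqrt V}\sigma-1\Big)^2\le\frac{Cr^2}T .$$

Consequently, on $\Omega_0$,

$$\Big|\frac{(T\widehat E_m)^{1/2}}\sigma(\widehat W-x)-Y_x\Big|<y,\qquad y:=C\Big(\eta\sqrt T\,e_a+r\beta+\frac{r^3}T\Big).$$

By (6) and (7), $y=o(1/r)$. Thus

$$\mathbb P(Y_x>y)-\mathbb P(\Omega_0^c)\le\mathbb P(\widehat W>x)\le\mathbb P(\widehat W\ge x)\le\mathbb P(Y_x>-y)+\mathbb P(\Omega_0^c).$$

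Proposition 6.1 gives both upper tails. For the lower tails, replace $h,\widehat h_m,\widehat a_k$ by their negatives. This changes the signs of $f,a,\theta,\widehat W$ and leaves $e^+$ and (5) unchanged. □

## 7 Computing the bias correction and the energy

### 7.1 Sampling the Poisson solution

As in [Sun26], two independent replies give a centered vector $U=(O(0)-O'(0))/\sqrt2$ with covariance $\Sigma$. Let $J$ be a positive integer with $s:=J^{-12}\le\eta_0$, and put $n=J^{13}$, so that $ns=J$. Starting at $\widetilde X_0^x=x$, and using fresh draws at each step, compute

$$\widetilde X_{j+1}^x=\widetilde X_j^x+sO(\widetilde X_j^x)+\sqrt{s\delta}\,\xi_{j+1}+\sqrt{s\eta}\,U_{j+1},\qquad F(x)=-s\sum_{j<n}h(\widetilde X_j^x).$$

One sample of $F(x)$ uses $3n$ oracle calls.

**Lemma 7.1 (Bias and fluctuation of a sample).** *There is a number $\gamma$, independent of $x$, such that*

$$|\mathbb EF(x)-f(x)-\gamma|\le C\langle x\rangle^3J^{-5}.$$

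*If $\zeta$ is $F(x)$, a coordinate of $O(x)$, or an entry of $UU^\top$, then*

$$\log\mathbb Ee^{t(\zeta-\mathbb E\zeta)}\le CJt^2\qquad(|t|\le c). \tag{16}$$

*Proof.* The auxiliary chain has drift $b$ and step size $s$. Its noise is centered, has covariance $s(\delta I+\eta\Sigma)+s^2\Sigma$, and satisfies (2) with $s$ in place of $\eta$. Section 4 therefore applies to it. In particular, (11) gives (16) for $F(x)$. The other two kinds of variables are sub-exponential after centering, with known bounds, which gives (16) for them.

Let $\widetilde P$ be the auxiliary kernel. A second-order Taylor expansion and (3) give

$$|\widetilde Pf(y)-f(y)-s(h(y)-\theta)|\le Cs^{3/2}\langle y\rangle^3 .$$

Sum along the chain and use Lemma 4.3:

$$|\mathbb EF(x)-f(x)+\mathbb Ef(\widetilde X_n^x)+J\theta|\le Cns^{3/2}\langle x\rangle^3=C\langle x\rangle^3J^{-5}.$$

Running the chains from $x$ and $0$ with the same noise, (10) gives

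$$|\mathbb Ef(\widetilde X_n^x)-\mathbb Ef(\widetilde X_n^0)|\le Ce^{-\kappa J/2}|x|\le C|x|J^{-5}.$$

Take $\gamma=-J\theta-\mathbb Ef(\widetilde X_n^0)$. □

### 7.2 The procedure and completion of the proof

Let $C_*\ge1/\eta_0$ be a known constant, chosen below. Given the array and the tolerances, set

$$J=\Big\lceil\frac{C_*R^6}{\min(\beta^2,e_a)}\Big\rceil,\qquad \Gamma=J^{-1}\mathbb Z^d\cap[-R-4,R+4]^d,$$

$$\nu=(d+1)|\Gamma|+d^2,\qquad \mathsf L=\lceil\log(2\nu/p)\rceil .$$

1. At every $x\in\Gamma$, average $J^{11}\mathsf L$ independent samples of $F(x)$, evaluating $h$ to accuracy $J^{-6}$. Average equally many samples of $O(x)$. Call the results $\widehat f(x)$ and $\widehat b(x)$. Let $\widehat\Sigma$ be the average of equally many samples of $UU^\top$.
2. Round each $x_k$ down, coordinatewise, to $x_k'\in\Gamma$. Evaluate the formulas (4) with $b$ replaced by $\widehat b(x_k')$ and $\Sigma$ by $\widehat\Sigma$. Replace each partial derivative of $f$ by the corresponding forward difference quotient of $\widehat f$ at $x_k'$, with mesh $1/J$. Call the results $\widehat a_k$ and $\widehat e_k$.
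3. Put $\widetilde E=m^{-1}\sum_{k<m}\widehat e_k$. If $\widetilde E\ge\beta+\beta^2$, accept and return $\widehat E_m=\widetilde E$. Otherwise reject and return $\widehat E_m=1$.

*Proof of Theorem 2.3(i).* Step 1 forms $\nu$ scalar averages. Suppose first that $h$ is evaluated exactly. Markov's inequality and (16) at $t=\pm cJ^{-6}$ show that one average misses its mean by more than $C'J^{-5}$ with probability at most

$$2\exp(-cC'\mathsf L+Cc^2\mathsf L)\le2e^{-\mathsf L},$$

once $C'$ is large. Inexact evaluation of $h$ changes each sample by at most $J^{-5}$. By a union bound and Lemma 7.1, with probability at least $1-p$,

$$\max_\Gamma|\widehat f-f-\gamma|\le CR^3J^{-5},\qquad \max_\Gamma|\widehat b-b|+\|\widehat\Sigma-\Sigma\|\le CJ^{-5}.$$

We work on this event.

A forward difference quotient of $f$ at $x_k'$, of order $1\le j\le4$, is an average of the corresponding partial derivative over points within $C/J$ of $x_k$. By (3), it is within $C/J$ of that derivative at $x_k$. Passing from $f$ to $\widehat f$ adds at most $(2J)^jCR^3J^{-5}$, since $\gamma$ cancels. As $b$ is Lipschitz, every quantity substituted in step 2 has error at most $CR^3/J$.

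The formulas (4) are polynomials of degree at most four in these quantities, with bounded coefficients. Because $J\ge R^3$, the true and estimated arguments are bounded by $CR$. Thus

$$|\widehat a_k-a(x_k)|+|\widehat e_k-e^+(x_k)|\le CR^6/J\le\min(\beta^2,e_a),$$

provided $C_*$ is at least this last constant $C$. In particular, $|\widetilde E-E_m^+|\le\beta^2$. If $E_m^+\ge2\beta$, then $\widetilde E\ge2\beta-\beta^2\ge\beta+\beta^2$. The procedure therefore accepts, and (5) holds.

The number of oracle calls is $J^{11}\mathsf L\{(3J^{13}+1)|\Gamma|+2\}$, and $|\Gamma|\le(11RJ)^d$. This has the stated polynomial bound. The other operations of step 1 are of the same order, and steps 2 and 3 use at most $Cm|\Gamma|$ operations. □

## 8 Comparison and scope

The table shows what replaces each part of the original proof.

| Task | In [Sun26] | Here |
|---|---|---|
| Gaussian tails | Log-concave tilted kernels, their invariant laws, a discrete Poisson equation, bracket repair, a martingale Berry–Esseen theorem and a random-boundary comparison (Sections 4–5) | A tangent line, Lemma 4.1 and Esseen's inequality |
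| Accumulated remainders | Stopped quadratic and quartic Lyapunov estimates (Section 6) | Marginal moments and Jensen's inequality |
| Computation | Coefficient and residual certificates, and enumeration of smooth candidates (Sections 8–9) | Sample means on a grid |
| Poisson regularity | Reflection coupling and higher-order Bismut–Elworthy–Li formulas (Appendix A) | Pathwise differentiation, since five derivatives suffice |

The argument depends on strong dissipativity and state-independent noise, both of which are hypotheses of Sun's main theorem. Sun also proves numerical certificates for weakly dissipative models and results on Hermite normalizers. Those are separate from the main theorem and are not treated here. We do not claim that the range (6) is optimal.

## A Poisson estimates and nondegeneracy

**Lemma A.1 (Global Poisson bounds).** *The function $f$ is well defined, belongs to $C^5$, and satisfies (3).*

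*Proof.* The diffusion $\mathsf X_t^x$ has additive noise. For each Brownian path it therefore solves an ordinary integral equation, and it is $C^5$ in $x$. Its derivative $v_j(t)$ of order $j$, in given unit directions, satisfies

$$\dot v_j=Db(\mathsf X_t^x)v_j+F_j .$$

Here $F_1=0$ and $|v_1(0)|=1$. For $j\ge2$ we have $v_j(0)=0$, and $F_j$ is a finite sum of bounded derivatives of $b$, each applied to at least two variations of lower order.

Dissipativity gives $v\cdot Db\,v\le-\kappa|v|^2$, so $|v_1(t)|\le e^{-\kappa t}$. Inductively, $|F_j(t)|\le Ce^{-2\kappa t}$ and

$$|v_j(t)|\le\int_0^te^{-\kappa(t-s)}|F_j(s)|\,ds\le Ce^{-\kappa t}.$$

The chain rule gives $\|D^j\mathcal P_th\|_\infty\le Ce^{-\kappa t}$ for $1\le j\le5$. Integration in $t$ proves the regularity and the bounds.

The estimate on $v_1$ makes $\mathcal P_t$ a strict contraction in the Wasserstein distance $W_1$ for $t>0$. This yields the invariant law and the pointwise limit $\mathcal P_th\to\theta$. By Kolmogorov's backward equation, $\mathcal Lf=-\int_0^\infty\partial_t\mathcal P_th\,dt=h-\theta$. □

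**Lemma A.2 (Positive mean energy).** *If $T\ge4$ and $\eta$ is small enough, then $\eta\sum_{k<m}\mathbb Ee^+(X_k)\ge cT$.*

*Proof.* Since $h$ is nonconstant, there is $\psi\in C_c^\infty$ with $\int\psi=0$ and $\int\psi h=1$. Integration by parts in (3) gives

$$1=\int\psi\,\mathcal Lf=\int\big\{\psi b-\tfrac12(\delta I+\eta\Sigma)\nabla\psi\big\}\cdot g .$$

By Cauchy–Schwarz, $\int_{\operatorname{supp}\psi}|g|^2\ge c$, uniformly in $\eta$.

Put $n=\lceil1/\eta\rceil\le m/2$ and fix $k\ge n$. We remove the drift and the gradient noise from the last $n$ steps by the Gaussian change of measure

$$\frac{d\mathbb Q}{d\mathbb P}=\exp\sum_{j=k-n}^{k-1}\big(\alpha_j\cdot\xi_{j+1}-|\alpha_j|^2/2\big),\qquad \alpha_j=-\sqrt{\eta/\delta}\,\{b(X_j)+Z_{j+1}\}.$$

Under $\mathbb Q$, these steps form a Gaussian random walk independent of $X_{k-n}$. Its total covariance is $n\eta\delta I$, with $1\le n\eta\le2$. The laws of $X_{k-n}$ and of the $Z_j$ are unchanged, and $\mathbb E|X_{k-n}|^2\le C$ by Lemma 4.3.

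In particular, $X_{k-n}$ lies in a fixed ball with probability at least $1/2$. The density of $X_k$ under $\mathbb Q$ is therefore at least $c$ on $\operatorname{supp}\psi$. We obtain

$$\mathbb E^{\mathbb Q}|g(X_k)|^2\ge c_2>0,\qquad \mathbb E^{\mathbb Q}\log\frac{d\mathbb Q}{d\mathbb P}=\frac12\sum_j\mathbb E^{\mathbb Q}|\alpha_j|^2\le C_2 .$$

Take $t=(C_2+1)/c_2$. Jensen's inequality under $\mathbb Q$ gives

$$1=tc_2-C_2\le\log\mathbb Ee^{t|g(X_k)|^2}\le te^{t\|g\|_\infty^2}\,\mathbb E|g(X_k)|^2 .$$

Thus $\mathbb E|g(X_k)|^2\ge c$ for at least half of the indices $k<m$. Since $g$ and $\ell$ are bounded, $e^+\ge\delta|g|^2-C\eta$, and the lemma follows. □
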